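# The Accuracy Floor of Experience Replay: A Cube-Root Law for Linear Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy critic is trained by passing many times over one finite buffer, so the buffer limits the accuracy it can reach. Under linear function approximation, Bai et al. (2025) describe this limit by a diversity criterion $\mathcal V$, multiplied by a constant that depends on the smallest feature eigenvalue and the smallest stationary probability. We determine how small this multiplier can be. With $d$ features and a fixed discount factor, the minimax squared error under their assumptions is $\Theta(\min\{1,d^{1/3}\mathcal V\})$, with no logarithmic gap. The lower bound holds in exact linear MDPs and for every use of the buffer: the error can stay constant while $\mathcal V$ tends to zero. The matching estimator splits the redundant part of the buffer and caps the influence of the rest. We also show that target-based replay has multiplier $\Theta(d)$, however its sampling distribution is designed.

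## 1 Introduction

Experience replay lets a critic perform many Bellman updates with the same transitions. Each update is a regression, and the error of a single regression is governed by its design. When the data are reused, however, the targets of one regression depend on the noise that also enters the next.

In their study of functional critics, Bai et al. (2025) analyze target-based TD that samples a fixed buffer according to weights $\mathbf w$. With $T$ target updates of $K$ steps each, they prove, up to logarithmic factors,

$$
\mathbb E\|\hat\xi_T-\xi^\star\|_{\mathbf A}^2\le
\frac{c_{\rm stat}\,\mathcal V(\mathbf w)}{(1-\gamma)^3}
+\frac{c_{\rm TD}\,\mathcal C(\mathbf w)}{K(1-\gamma)^4}
+\frac{3\gamma^{2T}}{(1-\gamma)^2}. \tag{1}
$$

Here $\mathcal C$ measures feature coverage, and $\mathcal V$ is the prediction variance of one weighted regression with unit noise. More computation removes the last two terms, so the first acts as an **accuracy floor**. Their replay design balances it against the second term.

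The constant $c_{\rm stat}$ in their proof is at least of order $d^2$ times the number of states. For a single regression no such factor is needed, which suggests that it comes from the analysis. We show that most of it does, but that a polynomial factor in $d$ is unavoidable.

**What the buffer contains.** One can usually avoid reuse by giving each Bellman update its own part of the data. This fails when many entries are the only source of information about some feature direction. We show that the failure is information-theoretic and costs a factor $d^{1/3}$.

**What replay extracts.** Target-based replay can lose much more. Its own errors at poorly covered successor states feed back into the regression and create a bias at well-covered states.

**Contributions.** For each fixed discount factor we prove the following.

1. **A lower bound for every estimator.** No use of the buffer guarantees a multiplier of smaller order than $d^{1/3}$ (Theorem 1).
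2. **A matching estimator.** The multiplier $O(d^{1/3})$ is attainable on every buffer, with no eigenvalue dependence or burn-in. It drops to $O(1)$ when all leverage scores are small (Theorem 2).
3. **The exact cost of target-based replay.** The best multiplier for the algorithm in (1) is $\Theta(d)$, even on buffers where $O(1)$ is attainable (Theorem 3).

## 2 Preliminaries

**MDP and Linear Critics.** Consider a finite MDP with deterministic rewards in $[0,1]$ and discount $\gamma\in(0,1)$, and set $H=1/(1-\gamma)$. Fix a target policy $\pi$. We write $x=(s,a)$ for a state–action pair, $P$ for the transition kernel on pairs under $\pi$, and $\nu$ for its stationary law. Thus $Q=\sum_{t\ge0}\gamma^tP^tr$, and $P$ is nonexpansive in the $L^2(\nu)$ norm $\|\cdot\|_\nu$. The critic uses features $\phi=\phi^\pi\in\mathbb R^d$, and $\mathbf A=\mathbb E_\nu[\phi\phi^\top]$. Clipping to $[0,H]$ is written $\operatorname{clip}$.

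**Replay Buffers.** As in (1), a buffer consists of fixed pairs $x_1,\dots,x_n$, their rewards $r_i$, and independent successors $s_i'\sim p(\cdot\mid x_i)$. Put $\phi_i=\phi(x_i)$ and suppose $\Lambda=\sum_i\phi_i\phi_i^\top\succ0$. The *leverage* of entry $i$ is $h_i=\phi_i^\top\Lambda^{-1}\phi_i$. The leverages lie in $[0,1]$ and sum to $d$.

A replay distribution $\mathbf w$ is a probability vector with $\Sigma_{\mathbf w}=\sum_iw_i\phi_i\phi_i^\top\succ0$. It may depend on the MDP and on the $x_i$, but not on the successors. Its diversity criterion is

$$
\mathcal V(\mathbf w)=\operatorname{tr}\Big(\mathbf A\,\Sigma_{\mathbf w}^{-1}\Big(\sum_iw_i^2\phi_i\phi_i^\top\Big)\Sigma_{\mathbf w}^{-1}\Big).
$$

Bai et al. show that uniform weights minimize it. We denote the minimum by

$$
\mathcal V=\operatorname{tr}(\mathbf A\Lambda^{-1})=\mathbb E_\nu\|\phi\|^2_{\Lambda^{-1}}.
$$

**Target-Based Replay.** As $K\to\infty$, with the step size of order $(\log K)/K$ used to prove (1), each inner loop converges to a weighted least-squares solution. The floor of the algorithm is therefore set by the iteration $\hat\xi_0=0$,

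$$
\hat\xi_{t+1}=\Sigma_{\mathbf w}^{-1}\sum_iw_i\phi_i\Big(r_i+\gamma\sum_a\pi(a\mid s_i')\operatorname{clip}\big(\phi(s_i',a)^\top\hat\xi_t\big)\Big). \tag{2}
$$

By Fatou's lemma, a lower bound for (2) also bounds the limiting risk of the finite-$K$ algorithm from below.

Throughout, $C$ denotes an absolute constant and $c_\gamma$ a positive constant depending only on $\gamma$.

## 3 Methodology

Section 3.1 defines the minimax problem. Sections 3.2 and 3.3 give matching bounds, and Section 3.4 treats target-based replay. Proofs are in the appendices.

### 3.1 Minimax Setup

We adopt the conditions of (1), applied to the policy being evaluated.

**Assumption 1 (Ergodicity).** The chain induced by $\pi$ is irreducible and aperiodic, and $\mathbf A\succ0$.

**Assumption 2 (Linear Representation).** We have $\|\phi(x)\|_2\le1$ for all $x$, and $Q=\phi^\top\xi^\star$ for some $\xi^\star$.

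**Assumption 3 (Exact Completeness).** For every $\xi\in\mathbb R^d$, the function $r+\gamma P\operatorname{clip}(\phi^\top\xi)$ is linear in $\phi$.

Our upper bounds need no restriction on $\|\xi^\star\|_2$. Our hard instances satisfy $\|\xi^\star\|_2\le H\sqrt d$. They have one action, so the assumptions hold there for the class of all policies.

**Definition 1 (Minimax Accuracy Floor).** An *instance* is an MDP, a policy, a feature map and a list of buffer locations satisfying the conditions above. An estimator receives $\gamma,\pi,\phi$ and the buffer. Define

$$
\mathfrak R_\gamma(d,v)=\inf_{\hat\xi}\ \sup\ \mathbb E\|\hat\xi-\xi^\star\|_{\mathbf A}^2,
$$

where the supremum is over instances of dimension $d$ with $\mathcal V\le v$.

The loss equals $\|\phi^\top\hat\xi-Q\|_\nu^2$. The infimum includes adaptive priorities, importance corrections, model-based methods and unlimited replay budgets.

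### 3.2 A Lower Bound for Every Estimator

**Theorem 1 (Information-Theoretic Floor).** *For every $\gamma\in(0,1)$ there is $d_\gamma$ such that, for all $d\ge d_\gamma$ and $v>0$,*

$$
\mathfrak R_\gamma(d,v)\ge c_\gamma\min\{1,d^{1/3}v\}.
$$

*The bound holds in exact linear MDPs, even if the estimator knows the rewards and may output a nonlinear value function.*

The hard instance has order $q^2$ blocks of $8q$ entries, so $d\asymp q^3$. Each block has a return probability and a reward probability, and each can be estimated with variance $O(1/q)$. The value of one distinguished state contains $q$ times the covariance of these two probabilities across blocks.

The buffer essentially reveals only the sum of this covariance and the covariance of the two sampling errors. Both are of order $1/q$. We construct two priors that trade one for the other. The value changes by a constant, while the two likelihoods differ only by the error term of the trapezoid rule.

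### 3.3 A Matching Estimator with Capped Influence

We estimate each term $P^tr$ separately. A small *core* of high-leverage entries is shared by all $t$ backups, and the other entries are divided among them.

---

**Algorithm 1: Capped Split Replay**

Recover $r$ exactly by linear regression. Draw $a_i'\sim\pi(\cdot\mid s_i')$ independently and set $Z_i=(s_i',a_i')$. For each $t\ge1$:

1. Set $J=\{i:h_i>1/(36t^3)\}$, $\;m=\max\{1,|J|\}$, $\;\delta=1/(30\,t\,m^{1/6})$ and $\tau=t\delta^2$.
2. Using only the features, partition the other entries into $I_1,\dots,I_t$ so that $\Lambda_u:=\sum_{i\in J\cup I_u}\phi_i\phi_i^\top\succeq\Lambda/(2t)$ for every $u$ (Lemma 3).
3. Put $c_i^u(x)=\phi_i^\top\Lambda_u^{-1}\phi(x)\,\mathbf 1\{i\in J\cup I_u\}$ and $\sigma(x)=\sqrt{2t}\,\|\phi(x)\|_{\Lambda^{-1}}$.
4. If $\sigma(x)>\delta$, set $\tilde c^u(x)=0$. Otherwise obtain $\tilde c^u(x)$ from $c^u(x)$ by zeroing each coordinate $i\in J$ with $|c_i^u(x)|>\tau$.
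5. Set $F_{t+1}=r$, and $F_u(x)=\sum_i\tilde c_i^u(x)F_{u+1}(Z_i)$ for $u=t,\dots,2$.
6. Set $\hat f_t(x)=F_1(x)=\sum_ic_i^1(x)F_2(Z_i)$.

**Return** $\hat\xi$ with $\phi^\top\hat\xi=r+\sum_{t\ge1}\gamma^t\hat f_t$.

---

The last backup is uncapped, so the output is linear in $\phi$. The algorithm does not use $\nu$ or $\mathbf A$.

**Theorem 2 (Evaluation Guarantee on Every Buffer).** *On every instance, the series in Algorithm 1 converges in mean square and*

$$
\mathbb E\|\hat\xi-\xi^\star\|_{\mathbf A}^2\le CH^8d^{1/3}\,\mathcal V .
$$

*If $d\ge2$ and $\max_ih_i\le1/(36\lceil H\ln d\rceil^3)$, the factor $d^{1/3}$ can be omitted.*

**Origin of the exponent.** Ignoring powers of $t$, three errors multiply $\sigma(x)$. Discarding poorly covered pairs costs $1/\delta$. Deleting large coefficients costs $\delta/\tau$. The influence of core entries on their own targets costs $\sqrt d\,\tau$. The product of the three is $\sqrt d$, and our parameters make each of order $d^{1/6}$.

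The zero estimate has loss at most $H^2$, so Theorems 1 and 2 determine the minimax rate.

**Corollary 1 (Cube-Root Law).** *For fixed $\gamma$, all $d\ge d_\gamma$ and all $v>0$,*

$$
\mathfrak R_\gamma(d,v)\asymp_\gamma\min\{1,d^{1/3}v\}.
$$

*In particular, as $d\to\infty$, uniformly consistent evaluation is possible if and only if $v=o(d^{-1/3})$.*

### 3.4 The Floor of Target-Based Replay

**Theorem 3 (Linear Cost of Replay).** *Let $\hat\xi_T$ be given by (2).*

*(a) For every instance and every replay distribution,*

$$
\mathbb E\|\hat\xi_T-\xi^\star\|_{\mathbf A}^2\le CH^4d\,\mathcal V(\mathbf w)+2H^2\gamma^{2T}.
$$

*(b) For all integers $d\ge4$ and $N\ge1$ and all $v>0$, there is an instance with $\mathcal V\le v$ and $\max_ih_i\le1/N$ on which, for every replay distribution and every $T\ge3$,*

$$
\mathbb E\|\hat\xi_T-\xi^\star\|_{\mathbf A}^2\ge c_\gamma\min\{N^{-2},dv\}.
$$

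Part (a) removes the smallest eigenvalue and stationary probability from the floor in (1). Part (b) shows that the remaining factor $d$ cannot be removed by a better analysis or a better choice of $\mathbf w$.

**Remark 1 (Separation on a single instance).** Take $N=36\lceil H\ln d\rceil^3$ and $v\le1/(dN^2)$ in part (b). Algorithm 1 then has error $O_\gamma(v)$, while target-based replay has error $\Omega_\gamma(dv)$ under every replay distribution.

## 4 Related Work

### 4.1 Dimension Dependence in Linear Off-Policy Evaluation

The closest result is (1), which uses the target-network and truncation scheme studied by Chen et al. (2023). The table compares the bounds for fixed $\gamma$. Here $\nu_{\min}$ is the smallest stationary state probability and $L\ge\|\xi^\star\|_2$.

| Method | Multiplier of the diversity criterion | Source |
|---|---|---|
| Target-based replay | $O\big((1+L)^2\lambda_{\min}(\mathbf A)^{-2}\nu_{\min}^{-1}\big)$ | Bai et al. (2025) |
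| Target-based replay | $\Theta(d)$ | Theorem 3 |
| Best possible estimator | $\Theta(d^{1/3})$ | Theorems 1 and 2 |
| Algorithm 1, small leverage | $O(1)$ | Theorem 2 |

For estimating a scalar return, Duan and Wang (2020) and Amortila et al. (2026) obtain dimension-free leading terms after a burn-in that depends on dimension and conditioning. Their data-dependent bounds, which use other coverage quantities, carry a factor $d$ in squared error. The lower bound of Duan and Wang concerns large samples and has no such factor.

Li and Jiang (2026) prove a data-dependent, dimension-free bound in a finite-horizon formulation with stage-indexed data. In offline control, Xiong et al. (2023) remove a dimension factor caused by dependence between backups, under a minimum-eigenvalue condition and a burn-in. To our knowledge, Theorem 1 is the first result showing that a polynomial dimension factor is necessary on a fixed buffer in a linear MDP, under the second-moment criterion $\mathcal V$.

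### 4.2 Data Reuse and Double Sampling

The difficulty of separating variation between units from noise within units is classical. It appears in the double-sampling problem (Baird, 1995) and in the non-learnability of the Bellman error (Sutton and Barto, 2018, §11.6). Kline et al. (2020) need leverages below one for leave-out estimation of quadratic forms. Theorem 1 turns this obstacle into a sharp bound for value estimation, using the standard reduction to two priors (Tsybakov, 2009).

The folds in Algorithm 1 come from Marcus et al. (2015), and Lemma 5 follows the moment method of random matrix theory. Theorem 3(a) is a standard uniform-convergence argument. The mechanism in Theorem 3(b) resembles maximization bias (Thrun and Schwartz, 1993), although the example has only one action.

## 5 Conclusion

The diversity criterion determines the worst-case accuracy of a replay buffer only together with the dimension. The best estimator loses a factor $d^{1/3}$, and target-based replay loses a factor $d$. Both rates are tight for each fixed discount factor. Three questions remain open:

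- **Horizon dependence.** We have not optimized the powers of $H$, and our bounds do not match in $H$.
- **Computation.** Algorithm 1 relies on an existence theorem for its folds. We do not know whether a TD-style update attains the same rate.
- **Random buffer locations.** Our results treat the locations as fixed, as (1) does. The minimax rate may differ when they are drawn independently from one distribution.

## Appendix A. Auxiliary Lemmas

Both hard instances have one action and the following form. There are $d$ *basis states*, whose features are the standard basis vectors. Every other state has a feature that is an affine combination of these. Its reward and next-state law are defined by the same combination.

**Lemma 1 (Valid instances).** *Suppose these rewards lie in $[0,1]$, these laws are nonnegative, and the chain is irreducible and aperiodic. Then Assumptions 1–3 hold with $\|\xi^\star\|_2\le H\sqrt d$, after a linear change of coordinates that depends only on $\phi$.*

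*Proof.* The function $r+\gamma Pf$ is linear in $\phi$ for every $f$. This gives completeness and, with $f=Q$, realizability. Every basis state has positive stationary mass, so $\mathbf A\succ0$.

Choose coordinates in which the minimum-volume ellipsoid containing all $\pm\phi(x)$ is the unit ball. By John's theorem, their convex hull contains the ball of radius $d^{-1/2}$. Hence $\|\xi^\star\|_2\le\sqrt d\max_x|Q(x)|\le H\sqrt d$. ∎

The loss, the leverages, $\mathcal V(\mathbf w)$ and the value functions produced by (2) do not depend on the coordinates. We therefore compute in the original basis.

Let $\mathcal F$ be the space of functions that depend on $x$ only through $\phi(x)$ and vanish where $\phi(x)=0$.

**Lemma 2 (Consequence of clipping).** *Under Assumption 3, $r$ is linear in $\phi$, and so is $Pf$ for every $f\in\mathcal F$. In particular,*

$$
\sum_ic_i\phi_i=\phi(x)\quad\Longrightarrow\quad\sum_ic_i\,Pf(x_i)=Pf(x). \tag{3}
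$$

*Proof.* Taking $\xi=0$ shows that $r$ is linear. Hence $P\operatorname{clip}(\phi^\top\xi)$ is linear for every $\xi$, and it suffices to show that the clipped functions span $\mathcal F$.

Choose $\xi$ so that the numbers $z^\top\xi$ are distinct and nonzero as $z$ ranges over the distinct nonzero feature vectors. Suppose that $\sum_z\lambda_z\operatorname{clip}(\theta z^\top\xi)=0$ for all $\theta\in\mathbb R$. Only the term indexed by $z$ has a kink at $\theta=H/(z^\top\xi)$, so $\lambda_z=0$. Thus no nonzero linear functional on $\mathcal F$ annihilates all the clipped functions. ∎

**Lemma 3 (Core and folds).** *In Algorithm 1, $m\le36t^3d$, and the partition in step 2 exists.*

*Proof.* The first claim follows from $\sum_ih_i=d$. For the second we use Corollary 1.5 of Marcus et al. (2015). It states that if $\sum_iy_iy_i^\top=I$ and $\|y_i\|_2^2\le\eta$ for all $i$, then the vectors can be partitioned into $t$ parts, each satisfying $\|\sum y_iy_i^\top\|\le(t^{-1/2}+\sqrt\eta)^2$.

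Take $\eta=1/(36t^3)$ and $y_i=\Lambda^{-1/2}\phi_i$. Replace each $y_i$ with $i\in J$ by $1/\eta$ copies of $\sqrt\eta\,y_i$, and apply the corollary. Subtracting the other $t-1$ parts from $I$ shows that each part has smallest eigenvalue at least

$$
1-\frac{t-1}{t}\Big(1+\frac1{6t}\Big)^2\ge1-\Big(1-\frac1t\Big)\Big(1+\frac1{2t}\Big)\ge\frac1{2t}.
$$

Let $I_u$ consist of the indices outside $J$ in part $u$. The copies in that part contribute at most $\sum_{i\in J}y_iy_i^\top$, so $\Lambda_u\succeq\Lambda/(2t)$. ∎

## Appendix B. Proof of Theorem 1

Let $\kappa$ be a positive integer depending only on $\gamma$, to be chosen in Step 3. Set

$$
q=\big\lfloor((d-3)/(8\kappa))^{1/3}\big\rfloor,\qquad M=\kappa q^2 .
$$

A parameter $\omega\in(0,1/16]$ is chosen in Step 5. All $O(\cdot)$ terms have absolute constants.

**Step 1: The instances.** The basis states are $8qM$ *cells* $e_{j,i}$, with $j\le M$ and $i\le8q$, three states $\mathsf g,\mathsf o,\mathsf{ref}$, and enough padding states to reach dimension $d$. The other states are $z_1,\dots,z_M$ and $\mathsf s$, with

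$$
\phi(z_j)=\frac1{8q}\sum_i\phi(e_{j,i}),\qquad
\phi(\mathsf s)=\frac qM\sum_j\phi(z_j)-(q-1)\,\phi(\mathsf{ref}).
$$

The reward is 1 at $\mathsf g$ and 0 elsewhere. Let $\mathcal U$ consist of the cells, $\mathsf{ref}$ and the padding states. The following transitions are the same in all instances.

- The state $\mathsf g$ and the padding states move to $\mathsf o$.
- The state $\mathsf{ref}$ moves to each $z_j$ with probability $1/(4M)$, and to each of $\mathsf g,\mathsf o$ with probability $3/8$.
- The state $\mathsf o$ moves to $\mathsf s$ with probability $\omega$ and to a uniform element of $\mathcal U$ with probability $\omega/q$. Otherwise it stays.

Block $j$ has a parameter $(\iota_j,\eta_j,a_j)\in\{0,1\}\times\{\pm1\}\times\{-q,\dots,q\}$. Its *exit* is $\mathsf g$ if $\iota_j=1$ and $\mathsf o$ if $\iota_j=0$. Its cells receive the following roles in uniformly random order.

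- Each of $4q-1$ cells moves to $z_j$ or to the exit, with equal probability.
- One cell moves to $z_j$ if $\eta_j=1$, and to the exit otherwise.
- Of the remaining $4q$ cells, $3q-2q\iota_j+a_j$ move to $\mathsf g$ and the rest move to $\mathsf o$.

The buffer contains each cell and padding state once. It contains each of $\mathsf g,\mathsf o,\mathsf{ref}$ exactly $n_0$ times, where $n_0$ is chosen in Step 4.

Put $\rho=M^{-1}\sum_j(a_j-\iota_j\eta_j/2)$. Taking the prescribed combinations gives

$$
P(z_j\mid z_j)=\frac14+\frac{\eta_j}{16q},\qquad
P(\mathsf g\mid z_j)=\frac38+\frac{a_j-\iota_j\eta_j/2}{8q}, \tag{4}
$$

$$
P(z_j\mid\mathsf s)=\frac{4+\eta_j}{16M},\qquad
P(\mathsf g\mid\mathsf s)=\frac{3+\rho}8. \tag{5}
$$

In both cases the remaining mass goes to $\mathsf o$. If $|\rho|\le1$, all laws are nonnegative. Every state then communicates with $\mathsf o$, which has a self-loop, so Lemma 1 applies. The law of the buffer is defined even when $|\rho|>1$, because $\mathsf s$ is not a buffer location.

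**Step 2: Two nearly indistinguishable priors.** Let $f(u)=\frac18(1-u^2)_+^3$. This function is even, $|f|+|f'|\le1$, and $f''$ is Lipschitz on $\mathbb R$. For $b\in\{\pm1\}$, draw the block parameters independently from

$$
\mathbb P_b(\iota,\eta,a)=\frac{1+b\big[(2\iota-1)f(a/q)-\eta f'(a/q)\big]}{4(2q+1)}.
$$

Suppose the successors in block $j$ include $2q+X$ copies of $z_j$ and $3q+Y$ copies of $\mathsf g$. Given $(X,Y)$, their arrangement is uniform under either prior. It therefore suffices to compare the laws of $(X,Y)$.

By construction, $Y=a-\iota X$. With $\beta(x)=\binom{4q}{2q+x}2^{-4q}$, we also have

$$
\mathbb P(X=x\mid\iota,\eta,a)=\beta(x)\Big(1+\frac{\eta x}{2q}\Big).
$$

Summing over $\iota$ and $\eta$ gives the probability mass function

$$
p_b(x,y)=\frac{\beta(x)}{2(2q+1)}\Big[\mathbf 1\{|y|\le q\}+\mathbf 1\{|x+y|\le q\}+bR(x,y)\Big],
$$

where

$$
R(x,y)=f\Big(\frac{x+y}q\Big)-f\Big(\frac yq\Big)-\frac x{2q}\Big[f'\Big(\frac{x+y}q\Big)+f'\Big(\frac yq\Big)\Big].
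$$

This is the error of the trapezoid rule for $\int f'$ over an interval of length $|x|/q$. Hence $|R(x,y)|\le C|x/q|^3$.

For each $x$, at most $2(2q+1)$ values of $y$ have positive mass, and at these values the two indicators sum to at least 1. Also $\sum_x\beta(x)x^6\le15q^3$, since $\beta$ is the law of a Rademacher sum of variance $q$. Therefore

$$
\sum_{x,y}\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\sum_{x,y}\frac{(p_+-p_-)^2}{p_++p_-}\le C\sum_x\beta(x)\frac{x^6}{q^6}\le\frac C{q^3}.
$$

The blocks are independent, and the other entries have a fixed law. By subadditivity of squared Hellinger distance, the two laws of the whole buffer satisfy

$$
\mathrm{TV}\le\sqrt{CM/q^3}=\sqrt{C\kappa/q}. \tag{6}
$$

**Step 3: Separation of the values.** Let $Q^0$ be the discounted reward collected before the first visit to $\mathsf o$. Then $Q^0(\mathsf g)=1$, and (4) gives

$$
Q^0(z_j)=\frac{\gamma P(\mathsf g\mid z_j)}{1-\gamma P(z_j\mid z_j)}=\frac{\gamma(3+a_j/q)}{2(4-\gamma)}+O(1/q).
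$$

By (5),

$$
Q^0(\mathsf s)=\frac{\gamma(3+\rho)}8+\frac{\gamma^2}{32(4-\gamma)}\cdot\frac1M\sum_j(4+\eta_j)\Big(3+\frac{a_j}q\Big)+O(1/q). \tag{7}
$$

Under $\mathbb P_b$, the variable $a$ is uniform, and

$$
\mathbb E_b[\eta\mid a]=-bf'(a/q),\qquad\mathbb E_b[\iota\eta\mid a]=-\tfrac b2f'(a/q).
$$

Since $f'$ is odd, $a$, $\eta$ and $\rho$ all have mean zero. A Riemann sum and integration by parts give

$$
\mathbb E_b[\eta a/q]=-\frac b2\int_{-1}^1uf'(u)\,du+O(1/q)=\frac b2\int f+O(1/q).
$$

Thus the right side of (7) has mean $\theta+b\Delta+O(1/q)$, where

$$
\theta=\frac{3\gamma}8+\frac{3\gamma^2}{8(4-\gamma)},\qquad\Delta=\frac{\gamma^2}{64(4-\gamma)}\int f>0.
$$

We have $\operatorname{Var}(\rho)\le4/\kappa$, and the average in (7) has variance $O(1/M)$. By Chebyshev's inequality, we can fix $\kappa$ and then $d_\gamma$ so that, for $d\ge d_\gamma$ and both values of $b$, the event

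$$
E_b=\big\{|\rho|\le1,\ \ b\,(Q^0(\mathsf s)-\theta)\ge3\Delta/4\big\}
$$

has $\mathbb P_b$-probability at least $7/8$. We also take $d_\gamma$ large enough that (6) is at most $1/4$.

The chain leaves $\mathsf o$ with probability at most $2\omega$. Hence $Q(\mathsf o)\le\gamma(Q(\mathsf o)+2\omega H)$, and

$$
0\le Q(\mathsf s)-Q^0(\mathsf s)\le Q(\mathsf o)\le2\omega H^2.
$$

Put $\omega_0=\Delta/(8H^2)$, which is less than $1/16$. If $\omega\le\omega_0$, then $b(Q(\mathsf s)-\theta)\ge\Delta/2$ on $E_b$.

**Step 4: The diversity criterion.** Let $\mathcal Z=\{z_1,\dots,z_M\}$. In every valid instance, stationarity gives

$$
\nu(\mathsf s)=\omega\nu(\mathsf o),\qquad\nu(\mathcal U)=\frac\omega q\nu(\mathsf o),\qquad\nu(\mathcal Z)\le2\omega+\tfrac12\nu(\mathcal Z).
$$

So $\nu(\mathcal Z)\le4\omega$. Balancing the flows into and out of $\mathsf o$ gives $\nu(\mathsf g)\le2\omega$. It follows that $\nu(\mathsf o)\ge1-8\omega\ge1/2$ and $\nu(\mathsf s)\ge\omega/2$.

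The matrix $\Lambda$ is diagonal, and

$$
\|\phi(z_j)\|_{\Lambda^{-1}}^2=\frac1{8q},\qquad\|\phi(\mathsf s)\|_{\Lambda^{-1}}^2\le\frac1{8\kappa q}+\frac{q^2}{n_0}.
$$

For sufficiently large $n_0$, every valid instance therefore satisfies

$$
\mathcal V\le\frac{\omega}{8q}+\frac{4\omega}{8q}+\frac\omega q+\frac{q^2+1}{n_0}\le\frac{2\omega}q.
$$

**Step 5: Combining the bounds.** Set $\omega=\min\{\omega_0,qv/2\}$, so that $\mathcal V\le v$. For any estimator $\hat Q$, the bound on total variation gives

$$
\mathbb P_+\big(\hat Q(\mathsf s)\le\theta\big)+\mathbb P_-\big(\hat Q(\mathsf s)>\theta\big)\ge3/4.
$$

For some $b$, the event $b(\hat Q(\mathsf s)-\theta)\le0$ thus has probability at least $3/8$. Its intersection with $E_b$ has probability at least $1/4$. On that intersection the instance is valid and $|\hat Q(\mathsf s)-Q(\mathsf s)|\ge\Delta/2$. Some valid instance therefore has

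$$
\mathbb E\|\hat Q-Q\|_\nu^2\ge\frac\omega2\cdot\frac14\cdot\frac{\Delta^2}4\ge c_\gamma\min\{1,d^{1/3}v\}.\qquad∎
$$

## Appendix C. Proof of Theorem 2

Fix $t$. The coefficients in Algorithm 1 satisfy $\sum_ic_i^u(x)\phi_i=\phi(x)$ and

$$
\|c^u(x)\|_2=\|\phi(x)\|_{\Lambda_u^{-1}}\le\sigma(x).
$$

Hence $\|\tilde c^u(x)\|_2\le\delta$, and $|\tilde c_i^u(x)|\le\tau$ for $i\in J$. Each $\tilde c_i^u$ belongs to $\mathcal F$, and so does each $F_u$. Define

$$
D_if=f(Z_i)-Pf(x_i),\qquad
\bar P_uf=\sum_i\tilde c_i^u\,Pf(x_i),\qquad
N_uf=\sum_i\tilde c_i^u\,D_if .
$$

Then $F_u=(\bar P_u+N_u)F_{u+1}$ for $u\ge2$. We write $\|\cdot\|_{L^2}$ for the root mean square over $Z_1,\dots,Z_n$, and set $\|f\|_*=\max_x\|f(x)\|_{L^2}$.

**Step 1: The bias from capping.**

**Lemma 4 (Capping bias).** *For every possibly random $f\in\mathcal F$,*

$$
\|\bar P_uf\|_*\le\Big(1+\frac1t\Big)\|f\|_*,\qquad
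\|(\bar P_u-P)f(x)\|_{L^2}\le\frac{\sigma(x)}\delta\|f\|_*.
$$

*Proof.* Minkowski's inequality gives $\|Pf\|_*\le\|f\|_*$. If $\sigma(x)>\delta$, then $\bar P_uf(x)=0$, and both bounds hold at $x$.

Otherwise, by (3), $(P-\bar P_u)f(x)$ is the sum of $c_i^u(x)Pf(x_i)$ over the deleted coordinates. Their total absolute weight is at most

$$
\frac{\sigma(x)^2}\tau\le\frac{\sigma(x)}{t\delta}\le\frac1t.
$$

Both bounds follow from Minkowski's inequality. ∎

**Step 2: The cost of reusing the core.**

**Lemma 5 (Reuse bound).** *For $1\le u\le t$ and every deterministic vector $\mathbf b$ supported on $J\cup I_u$,*

$$
\Big\|\sum_ib_iD_iF_{u+1}\Big\|_{L^2}\le\frac{2\|\mathbf b\|_2}{t\delta}.
$$

*Proof.* Put $\epsilon=1/(2et)$. Since $4e^2<30$ and $\tau\le\delta$, our parameters satisfy

$$
2e\tau\le2e\delta\le\epsilon,\qquad\sqrt m\,(2e\delta)(2e\tau)\le\epsilon^2. \tag{8}
$$

*Expansion.* Expand $F_{u+1}=(\bar P_{u+1}+N_{u+1})\cdots(\bar P_t+N_t)r$. The sum in the lemma splits into terms indexed by $u=u_1<u_2<\dots<u_\ell\le t$, where $u_2,\dots,u_\ell$ are the places at which $N$ is selected. Each term has the form

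$$
S=\sum_{i_1,\dots,i_\ell}b_{i_1}W^1_{i_1i_2}\cdots W^{\ell-1}_{i_{\ell-1}i_\ell}\,\zeta_{i_\ell},\qquad
W^j_{ii'}=D_i\big(G_j\tilde c_{i'}^{u_{j+1}}\big),\quad\zeta_i=D_i(G_\ell r).
$$

Here each $G_j$ is a deterministic, possibly empty, product of the operators $\bar P$. By Lemma 4, it has norm at most $e$ on $(\mathcal F,\|\cdot\|_\infty)$.

The variables $W^j_{ii'}$ and $\zeta_i$ depend only on $Z_i$ and have mean zero. Applying the bound on $G_j$ to $\langle y,\tilde c^{u_{j+1}}\rangle$ for unit vectors $y$, and to $r$, gives the deterministic bounds

$$
\|W^j_{i\,\cdot}\|_2\le2e\delta,\qquad|W^j_{ii'}|\le2e\tau\ \ (i'\in J),\qquad|\zeta_i|\le2e. \tag{9}
$$

A summand of $S$ is zero unless $i_j\in J\cup I_{u_j}$ for every $j$.

*Second moment.* The expansion of $\mathbb ES^2$ has $2\ell$ index positions, two at each level $j=1,\dots,\ell$. A summand has mean zero if some index occupies only one position. Group the other summands by the partition of the positions into classes of equal indices. All classes have size at least two, so there are at most $\ell^{2\ell}$ such partitions.

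Fix one partition. Call a class *parallel* if it consists of exactly the two positions of one level. Any other class meets two different levels. Since the folds are disjoint, its index lies in $J$.

Assign to each position its incoming factor, namely $b_{i_1}$ at level 1 and $W^{j-1}_{i_{j-1}i_j}$ at level $j\ge2$. Take absolute values and bound the two factors $\zeta$ by $4e^2$ in total. In each class, retain the incoming factors specified below and bound the others by $2e\tau$, using (9). Write $B=\|\mathbf b\|_2/(2e\delta)$. For a class of size $k$, Cauchy–Schwarz and (8) bound the sum over its index as follows.

- If it contains both positions of level 1, retain their factors. The sum is at most $\|\mathbf b\|_2^2(2e\tau)^{k-2}\le B^2\epsilon^k$.
- If it contains exactly one position of level 1, retain that factor. The sum is at most $\sqrt m\,\|\mathbf b\|_2(2e\tau)^{k-1}\le B\epsilon^k$.
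- If it is parallel and at a later level, retain both factors. The sum is at most $(2e\delta)^2\le\epsilon^2$.
- Otherwise, retain one factor at its earliest level. The sum is at most $\sqrt m\,(2e\delta)(2e\tau)^{k-1}\le\epsilon^k$.

A retained factor involves only the index of its own class and, after level 1, the index of a class that begins strictly earlier. We may therefore drop the requirement that different classes have different indices, and sum out the classes in decreasing order of their earliest level. Each partition contributes at most $4e^2B^2\epsilon^{2\ell}$, and so

$$
\|S\|_{L^2}\le(\ell\epsilon)^\ell\,\frac{\|\mathbf b\|_2}{\delta}.
$$

*Summation.* The number of terms $S$ of length $\ell$ is at most $\binom{t-1}{\ell-1}\le\frac\ell t(et/\ell)^\ell$. Their norms sum to at most

$$
\frac{\|\mathbf b\|_2}{t\delta}\sum_{\ell\ge1}\ell\,2^{-\ell}=\frac{2\|\mathbf b\|_2}{t\delta}.\qquad∎
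$$

**Step 3: Error propagation.** Apply Lemma 5 with $\mathbf b=\tilde c^u(x)$. Together with Lemma 4, it gives, for $u\ge2$,

$$
\|F_u\|_*\le\Big(1+\frac1t\Big)\|F_{u+1}\|_*+\frac2t.
$$

Since $\|F_{t+1}\|_*\le1$, we obtain $\|F_u\|_*\le3e-2<7$. The same two lemmas now give

$$
\|F_u(x)-PF_{u+1}(x)\|_{L^2}\le\frac{9\sigma(x)}\delta.
$$

This also holds for $u=1$. In that case (3) shows that there is no bias, and Lemma 5 applies with $\mathbf b=c^1(x)$.

We have $\hat f_t-P^tr=\sum_{u=1}^tP^{u-1}(F_u-PF_{u+1})$ and $\|\sigma\|_\nu=\sqrt{2t\mathcal V}$. Since $P$ is nonexpansive in $L^2(\nu)$,

$$
\big(\mathbb E\|\hat f_t-P^tr\|_\nu^2\big)^{1/2}\le\frac{9t\sqrt{2t\mathcal V}}\delta\le400\,t^{5/2}m^{1/6}\sqrt{\mathcal V}. \tag{10}
$$

**Step 4: Summing over the horizon.** Lemma 3 gives $m^{1/6}\le2t^{1/2}d^{1/6}$, and $\sum_tt^3\gamma^t\le6H^4$. Multiplying (10) by $\gamma^t$ and summing proves convergence and the first claim.

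Under the leverage condition, $m=1$ for $t\le\lceil H\ln d\rceil$. For larger $t$ we have $d^{1/6}\gamma^{t/2}\le1$. The sum is then at most $C\sqrt{\mathcal V}\sum_tt^3\gamma^{t/2}\le CH^4\sqrt{\mathcal V}$, which proves the second claim. ∎

## Appendix D. Proof of Theorem 3

Write $\hat Q_t=\phi^\top\hat\xi_t$.

### D.1 Upper Bound

Put $c_i(x)=w_i\phi_i^\top\Sigma_{\mathbf w}^{-1}\phi(x)$. Then $\sum_ic_i(x)\phi_i=\phi(x)$ and $\mathbb E_\nu\|c(x)\|_2^2=\mathcal V(\mathbf w)$. Define

$$
\psi_\xi(s)=\sum_a\pi(a\mid s)\operatorname{clip}(\phi(s,a)^\top\xi),\qquad
\Gamma(x)=\sup_\xi\Big|\sum_ic_i(x)\big(\psi_\xi(s_i')-\mathbb E\psi_\xi(s_i')\big)\Big|.
$$

Assumption 3 and $0\le Q\le H$ give $|\hat Q_{t+1}-Q|\le\gamma P|\hat Q_t-Q|+\Gamma$ pointwise. Hence

$$
\|\hat Q_T-Q\|_\nu\le H\gamma^T+H\|\Gamma\|_\nu. \tag{11}
$$

Let $Z_i$ be as in Algorithm 1, and let $\varepsilon_i$ be independent random signs. Jensen's inequality and symmetrization give

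$$
\mathbb E\,\Gamma(x)^2\le4\,\mathbb E\sup_\xi\Big|\sum_i\varepsilon_ic_i(x)\operatorname{clip}(\phi(Z_i)^\top\xi)\Big|^2.
$$

The clipped linear functions include zero and have pseudo-dimension at most $d$. For every probability measure $\mu$ and every $\alpha\in(0,1)$, they therefore admit an $\alpha H$-cover in $L^2(\mu)$ of size at most $(C/\alpha)^{Cd}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

If $c(x)=0$, then $\Gamma(x)=0$. Otherwise, condition on the $Z_i$ and let $\mu$ put mass $c_i(x)^2/\|c(x)\|_2^2$ on $Z_i$. Dudley's entropy bound gives $\mathbb E\,\Gamma(x)^2\le CH^2d\,\|c(x)\|_2^2$. Averaging over $\nu$ and squaring (11) proves part (a). ∎

### D.2 Lower Bound

**Step 1: The instance.** Set

$$
M=\Big\lfloor\frac{d-2}2\Big\rfloor,\qquad\lambda=4H\sqrt N,\qquad\omega=\min\Big\{\frac{\gamma^2}{5000H^2N},\ \frac{MNv}2\Big\}.
$$

The basis states are $y_j,y_j'$ for $j\le M$, two states $\mathsf g,\mathsf o$, and at most one padding state. Among them, $\mathsf g$ has reward 1 and the others have reward 0. The remaining states are $z_1,\dots,z_M$ and $\mathsf s$, with

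$$
\phi(z_j)=\phi(\mathsf g)+\lambda\big(\phi(y_j)-\phi(y_j')\big),\qquad
\phi(\mathsf s)=\phi(\mathsf g)+\frac1M\sum_j\big(\phi(y_j)-\phi(y_j')\big).
$$

The transitions are as follows.

- Both $y_j$ and $y_j'$ move to $z_j$ or to $\mathsf o$, with equal probability.
- The state $\mathsf g$ and the padding state move to $\mathsf o$.
- The state $\mathsf o$ moves to $\mathsf s$ with probability $\omega$ and to a uniformly chosen other basis state with probability $\omega'\in(0,\omega]$. Otherwise it stays.

It follows that $z_j$ and $\mathsf s$ have reward 1 and move to $\mathsf o$, so Lemma 1 applies.

The buffer has $N$ entries at each $y_j$ and $y_j'$, and $n_0\ge N$ entries at every other basis state. All leverages are at most $1/N$. As $\omega'\to0$ and $n_0\to\infty$,

$$
\nu(\mathsf s)\to\frac\omega{1+\omega},\qquad\mathcal V\to\frac\omega{1+\omega}\cdot\frac2{MN}.
$$

Fix $\omega'$ and $n_0$ so that $\nu(\mathsf s)\ge\omega/2$ and $\mathcal V\le2\omega/(MN)\le v$.

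**Step 2: The replay dynamics.** Fix any $\mathbf w$. At each basis state, iteration (2) takes a weighted average of the targets stored at that state. Let $\chi_j\in[-1,1]$ be the weighted frequency of $z_j$ among the successors of $y_j$, minus the same frequency for $y_j'$. Put $o_t=\operatorname{clip}\hat Q_t(\mathsf o)$ and $U_{j,t}=\operatorname{clip}\hat Q_t(z_j)$. Then $U_{j,1}=1$, and

$$
U_{j,t+1}=\operatorname{clip}\big(1+\gamma o_t+\lambda\gamma\chi_j(U_{j,t}-o_t)\big),\qquad
\hat Q_{t+1}(\mathsf s)=1+\gamma o_t+\frac\gamma M\sum_j\chi_j(U_{j,t}-o_t).
$$

Let $E$ be the event that the weighted frequency of leaving $\mathsf o$ is at most $4\omega$. It is independent of the $\chi_j$, and Markov's inequality gives $\mathbb P(E)\ge1/2$. On $E$ we have $o_{t+1}\le\gamma(o_t+4\omega H)$. Hence $o_t\le\epsilon:=4\omega H^2\le1/2$ for all $t$.

On $E$, the recursion behaves differently for the two signs of $\chi_j$.

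- If $\chi_j\ge0$, induction gives $U_{j,t}\ge1$ for $t\ge1$. If moreover $\chi_j\ge1/(2\sqrt N)$, then $\lambda\gamma\chi_j/2\ge\gamma H=H-1$, so $U_{j,t}=H$ for $t\ge2$.
- If $\chi_j<0$, the bound $U_{j,t}-o_t\ge-\epsilon$ gives $U_{j,t+1}\le1+2\lambda\epsilon$.

In both cases, for $t\ge2$,

$$
\chi_j(U_{j,t}-o_t)\ge\chi_j+\frac{\gamma H}{2\sqrt N}\,\mathbf 1\Big\{\chi_j\ge\frac1{2\sqrt N}\Big\}-2\lambda\epsilon. \tag{12}
$$

**Step 3: The resulting bias.** For any weights, $\chi_j$ is a Rademacher sum with variance at least $1/(2N)$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality and symmetry give $\mathbb P\big(\chi_j\ge1/(2\sqrt N)\big)\ge1/24$.

As in Appendix B, $Q(\mathsf o)\le2\omega H^2$, so $Q(\mathsf s)\le1+\epsilon$. Taking conditional expectations in (12) gives, for $T\ge3$,

$$
\mathbb E\big[\hat Q_T(\mathsf s)-Q(\mathsf s)\mid E\big]\ge\frac{\gamma^2H}{48\sqrt N}-3\lambda\epsilon\ge\frac{\gamma^2H}{96\sqrt N},
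$$

where the last step uses the choice of $\omega$. By Jensen's inequality,

$$
\mathbb E\|\hat Q_T-Q\|_\nu^2\ge\frac\omega2\cdot\frac12\cdot\frac{\gamma^4H^2}{96^2N}\ge c_\gamma\min\{N^{-2},dv\}.\qquad∎
$$
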